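\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\hS}{\widehat{\boldsymbol\Sigma}_p}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{High-dimensional general linear hypothesis tests:\\
a short proof of the null limit via leave-one-out residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spectral shrinkage statistics of Li, Aue and Paul for general linear hypotheses in a multivariate linear model whose dimension is proportional to the sample size. Their main theorem states that, under the null hypothesis and with four finite moments, the regularized hypothesis matrix fluctuates like a Gaussian orthogonal ensemble. A short proof is given under the same assumptions. The linear part of the statistic is written as a sum of leave-one-out ridge residuals, and a first-order Taylor expansion yields a differential equation for its characteristic function. The variance is read off from an exact identity for the same residuals. The proof needs no truncation, martingale central limit theorem, tightness argument or comparison with Gaussian data.
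\end{abstract}

\section{Introduction}

Many testing problems of multivariate analysis, among them MANOVA and the comparison of two means, concern the coefficients of the linear model
\begin{equation}\label{eq:model}
\bY=BX+\Sigma_p^{1/2}\bZ .
\end{equation}
Here (i) $\bY$ is the $p\times N$ data matrix; (ii) $B$ is an unknown $p\times k$ matrix and $X$ a known $k\times N$ design of rank $k$; (iii) $\bZ$ has i.i.d.\ standardized real entries; and (iv) $\Sigma_p^{1/2}$ is any real $p\times p$ matrix with $\Sigma_p^{1/2}(\Sigma_p^{1/2})^\top=\Sigma_p$, the error covariance. Given a $k\times q$ matrix $C$ of rank $q$, the problem is to test
\[
H_0\colon BC=0\qquad\text{against}\qquad H_a\colon BC\neq0 .
\]
Put $n=N-k$ and
\[
\hS=\frac1n\bY\{I-X^\top(XX^\top)^{-1}X\}\bY^\top,\qquad
Q_n=X^\top(XX^\top)^{-1}C\{C^\top(XX^\top)^{-1}C\}^{-1/2}.
\]
The classical tests invert $\hS$, which is impossible when $p>n$. \citet{LAP} therefore apply an analytic function $f$ to its eigenvalues, and base their tests on the spectrum of
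\[
\bM(f)=\frac1nQ_n^\top\bY^\top f(\hS)\bY Q_n .
\]
Their main result, restated as Theorem~\ref{thm:main} below, gives the null limit of $\bM(f)$ when $p/n\to\gamma\in(0,\infty)$. All of their tests are calibrated by it.

The original proof extends the martingale analysis of Hotelling's $T^2$ by \citet{PZ}, which follows the scheme of \citet{BS}. The entries are truncated, a resolvent process is smoothed near the real axis, and a functional central limit theorem is proved, with tightness resting on a tail bound for the largest eigenvalue. The two modifications are then undone. In the martingale approach, identifying the covariance requires the limits of products of resolvents conditioned on the first $j$ observations. Already for one sample and $\Sigma_p=I_p$, the paper of \citet{PZ} runs to about fifty pages.

We know of no other proof of the full theorem, and the recent application by \citet{Li} refers back to the original one. Related results have been obtained by other routes. \citet{LPZ} treat the unregularized $T^2$ with $p<n$ under weaker tail conditions, by sign symmetrization and replacement of rows. There invariance permits $\Sigma_p=I_p$, so that the rows are independent. \citet{FZW} use a conditional limit theorem for random signs to analyze a robust ridge statistic under elliptical symmetry. Neither independent rows nor symmetry is available in \eqref{eq:model}. \citet{Yang} proves limit theorems for eigenvector statistics with general covariance, assuming more than eight moments and a regular limiting spectrum.

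This paper gives a direct proof of the full theorem. The simplification has four sources. (a) Exact leave-one-out identities express the linear part of the statistic as a sum of residuals, to which the characteristic function method of \citet{Stein} and \citet{Tik} applies. No more than one observation is ever removed, and the bias and the fluctuation are handled in one computation. (b) Remainders are bounded with exponent $3/2$ instead of $2$. Four moments then suffice, and nothing is truncated. (c) The covariance kernel comes from an exact formula for the sum of products of the residuals. (d) Cauchy's formula is split between two contours, with polynomial weights that vanish where the contours meet the real axis. Crude pointwise bounds can then be integrated, which removes smoothing, tightness and the eigenvalue tail bound.

Several ingredients are borrowed. The factorization of $Q_n$ and the passage to the uncentered covariance matrix are from \citet{LAP} and, for $k=1$, \citet{PZ}. The relation between ordinary and leave-one-out residuals is the one behind cross-validation \citep{Allen}. Lemma~\ref{lem:theta} is a quantitative form of standard arguments \citep{Silv,BS}, and is proved here in full. Differential equations for characteristic functions are familiar in random matrix theory; see \citet{LP}. The weights in (d) play the role of the almost analytic extension of \citet{HS}.

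Section~\ref{sec:theory} lists the assumptions and the three classical results that are used without proof, and states the theorem. The Appendix contains the entire proof.

\section{Asymptotic theory}\label{sec:theory}

Write $F^D$ for the empirical spectral distribution (ESD) of a symmetric matrix $D$. The symbol $|\cdot|$ denotes the modulus, Euclidean norm or Frobenius norm, $\|\cdot\|$ the spectral norm, and $\|F\|_s=(\E|F|^s)^{1/s}$. Transposes are taken without conjugation, and $\diag(D)$ is the vector of diagonal entries of $D$. The conditions are those of \citet{LAP}.
\begin{itemize}
\item[\textbf{C1}] The entries $Z_{ij}$ of $\bZ$ are i.i.d.\ copies of a variable with mean $0$, variance $1$ and finite fourth moment.
\item[\textbf{C2}] The integers $k,q$ are fixed, and $\gamma_n=p/n$ satisfies $\sqrt n|\gamma_n-\gamma|\to0$ for some $\gamma\in(0,\infty)$.
\item[\textbf{C3}] $\limsup_p\|\Sigma_p\|<\infty$.
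\item[\textbf{C4}] $\sqrt n\,\mathcal D_W(F^{\Sigma_p},L^\Sigma)\to0$ for a compactly supported distribution $L^\Sigma$ on $[0,\infty)$ that is not concentrated at $0$. Here $\mathcal D_W(F_1,F_2)$ is the supremum of $|\int g\,dF_1-\int g\,dF_2|$ over $1$-Lipschitz $g$.
\item[\textbf{C5}] The design $X$ has full rank and uniformly bounded entries, and $n^{-1}XX^\top$ has a positive definite limit.
\item[\textbf{C6}] $\liminf_n\lambda_{\min}\{C^\top(n^{-1}XX^\top)^{-1}C\}>0$.
\end{itemize}

\subsection{Preliminaries on random matrix theory}

Let $\cY=n^{-1/2}\Sigma_p^{1/2}\bZ$, $S=\cY\cY^\top$ and $\cX=[0,\ \limsup_p\|\Sigma_p\|(1+\sqrt\gamma)^2]$. Two laws of large numbers are needed, both valid under \textbf{C1}--\textbf{C4}. First, $F^S$ converges weakly, in probability, to a nonrandom distribution $F^\infty$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF^\infty(x)$ satisfies the Mar\v{c}enko--Pastur equation
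\begin{equation}\label{eq:MP}
m(z)=\int\frac{dL^\Sigma(\tau)}{\tau\{1-\gamma-\gamma zm(z)\}-z},\qquad \im z>0
\end{equation}
\citep{Silv}. The ESD of $\hS$ has the same limit, since $S-\hS$ has rank at most $k$. Second, by \citet{YBK},
\begin{equation}\label{eq:YBK}
n^{-1}\|\bZ\|^2\to(1+\sqrt\gamma)^2\quad\text{in probability}.
\end{equation}

Define
\[
\Theta(z)=\{1-\gamma-\gamma zm(z)\}^{-1}.
\]
The limiting ESD of $\cY^\top\cY$ is a probability distribution on the interval $\cX$, with Stieltjes transform $\underline m(z)=\gamma m(z)-(1-\gamma)/z$. Hence $\underline m$ has no zero outside $\cX$, and $\Theta=-1/(z\underline m)$ is analytic on $\mathbb C\setminus\cX$. For $\im z>0$, the number $w_0=z\Theta(z)=-1/\underline m(z)$ satisfies
\begin{equation}\label{eq:w0}
\im w_0>0,\qquad |w_0|\le\frac1{\im\underline m(z)}\le\frac{\max_{x\in\cX}|x-z|^2}{\im z}.
\end{equation}
Equation \eqref{eq:MP} says that $1+zm(z)=\int\tau(\tau-w_0)^{-1}dL^\Sigma(\tau)$. Multiplying $1/\Theta=1-\gamma(1+zm)$ by $w_0$ therefore gives
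\begin{equation}\label{eq:psi}
\psi(w_0)=z,\qquad\text{where}\quad\psi(w)=w+\gamma\int\frac{\tau w}{w-\tau}\,dL^\Sigma(\tau).
\end{equation}

The third quoted result is the Efron--Stein inequality \citep[Theorem~3.1]{BLM}, applied coordinatewise. Let $F$ be a square integrable function of the columns $Z_1,\dots,Z_N$ of $\bZ$, with values in a finite-dimensional real or complex Euclidean space. For each $j$, let $F_j$ be a function of the columns other than $Z_j$. If $\max_j\|F-F_j\|_2\le\rho$, then
\begin{equation}\label{eq:ES}
\|F-\E F\|_2\le\sqrt N\rho,\qquad\text{and hence}\qquad\|F_j-\E F\|_2\le2\sqrt N\rho .
\end{equation}

\subsection{Asymptotics under the null hypothesis}

Let $f$ be a real function that is analytic on an open interval containing $\cX$. Let $\cC$ be a counter-clockwise contour around $\cX$, on and inside which $f$ extends analytically. Let $\bW$ be the $q\times q$ Gaussian orthogonal ensemble, a symmetric matrix whose entries $w_{ii}\sim\mathcal N(0,1)$ and $w_{ij}\sim\mathcal N(0,1/2)$, $i<j$, are independent.

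\begin{theorem}[{\citealp[Theorem 2.1]{LAP}}]\label{thm:main}
Under \textbf{C1}--\textbf{C6} and $H_0$,
\[
\sqrt n\{\bM(f)-\Omega(f,\gamma)I_q\}\Longrightarrow\Delta^{1/2}(f,\gamma)\bW,
\]
where
\begin{align*}
\Omega(f,\gamma)&=\frac{-1}{2\pi i}\oint_\cC f(z)\{\Theta(z)-1\}\,dz,\\
\Delta(f,\gamma)&=\frac2{(2\pi i)^2}\oint_\cC\oint_\cC f(z_1)f(z_2)\delta(z_1,z_2)\,dz_1dz_2,\\
\delta(z_1,z_2)&=\Theta(z_1)\Theta(z_2)\Big\{\frac{z_1\Theta(z_1)-z_2\Theta(z_2)}{z_1-z_2}-1\Big\}.
\end{align*}
\end{theorem}

The kernel $\delta$ extends analytically to $(\mathbb C\setminus\cX)^2$. Since $\Theta-1=\gamma(1+zm)\Theta$ and $\Theta'=\gamma(m+zm')\Theta^2$, its diagonal values are
\[
\delta(z,z)=\Theta^2\{(z\Theta)'-1\}=\gamma(1+zm)\Theta^3+\gamma z(m+zm')\Theta^4 .
\]

\begin{remark}
The rates in \textbf{C2} and \textbf{C4} are used only to replace a finite-sample centering by $\Omega(f,\gamma)$. Condition \textbf{C5} is used only to make the leverages of the design $O(1/n)$. The matrix $\Sigma_p$ may be singular, and $\Delta(f,\gamma)$ may vanish.
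\end{remark}

\appendix
\stepcounter{section}
\section*{Appendix: Proof of Theorem \ref{thm:main}}

Factor $Q_n=UV$, where
\[
U=X^\top(XX^\top)^{-1/2},\qquad V=(XX^\top)^{-1/2}C\{C^\top(XX^\top)^{-1}C\}^{-1/2}.
\]
Both factors have orthonormal columns. Let $u_j^\top$ be the rows of $U$ and $y_j$ the columns of $\cY$. Then $\sum_ju_ju_j^\top=I_k$, and $\max_j|u_j|=O(n^{-1/2})$ by \textbf{C5}. With $P=\cY U=\sum_jy_ju_j^\top$, we have under $H_0$
\begin{equation}\label{eq:rep}
\hS=S-PP^\top,\qquad\bM(f)=V^\top P^\top f(\hS)PV .
\end{equation}
Fix a real symmetric $q\times q$ matrix $\Lambda$ and put $H=V\Lambda V^\top$, so that $\tr H=\tr\Lambda$ and $\tr H^2=\tr\Lambda^2$. Since $\tr(\Lambda\bW)\sim\mathcal N(0,\tr\Lambda^2)$, the Cram\'er--Wold device reduces the theorem to
\begin{equation}\label{eq:goal}
\sqrt n\,\tr\big[H\{P^\top f(\hS)P-\Omega(f,\gamma)I_k\}\big]\Longrightarrow\mathcal N(0,\sigma^2),
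\qquad\sigma^2:=\Delta(f,\gamma)\tr\Lambda^2 .
\end{equation}

\subsection{A weighted Cauchy formula}

Fix two rectangular contours $\cC_1,\cC_2$ inside $\cC$ that enclose $\cX$ and are symmetric about the real axis, with $\cC_1$ strictly inside $\cC_2$.

\begin{lemma}\label{lem:mu}
For every integer $\kappa_0\ge1$ there is a non-atomic complex measure $\mu$ on $\cC_1\cup\cC_2$ such that $\int|\im z|^{-\kappa_0}d|\mu|<\infty$ and
\begin{equation}\label{eq:mu}
\int g\,d\mu=\frac{-1}{2\pi i}\oint_\cC f(z)g(z)\,dz
\end{equation}
whenever $g$ is analytic outside a compact subset of the interior of $\cC_1$. Moreover, $\int g\,d\mu$ is real for every integrable $g$ with $g(\bar z)=\overline{g(z)}$.
\end{lemma}

\begin{proof}
For $l=1,2$, let $\chi_l$ be the monic quadratic whose roots are the two real points of $\cC_l$. These quadratics are coprime. Hence there are real polynomials $g_1,g_2$ with $g_1+g_2=1$ and $g_l$ divisible by $\chi_l^{\kappa_0}$. Set $d\mu=-(2\pi i)^{-1}fg_l\,dz$ on $\cC_l$. Integrability holds because $|\chi_l(z)|/|\im z|$ is bounded on $\cC_l$. Deforming both contours to $\cC$ gives \eqref{eq:mu}. The last claim follows by reflection in the real axis.
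\end{proof}

From now on $z$ and $\tilde z$ are non-real points of $\cC_1\cup\cC_2$. The argument $z$ is suppressed, and a tilde indicates evaluation at $\tilde z$. We write $a\lesssim c$, or $a=O(c)$, if
\[
|a|\le K\,|\im z|^{-\kappa}\,|\im\tilde z|^{-\kappa}\,c,
\]
omitting the factor of a variable that does not occur. Here $\kappa$ is an absolute constant, and $K$ is nonrandom and independent of $n,j,z,\tilde z$. Only finitely many such bounds appear, and their exponents do not depend on $\mu$. Take $\kappa_0$ larger than all of these exponents. Then \emph{every such bound may be integrated against $|\mu|$}, using Minkowski's inequality in the case of a bound on $\|\cdot\|_s$.

\subsection{Leave-one-out identities}

Write $\Sigma_p^{\top/2}=(\Sigma_p^{1/2})^\top$ and define
\[
R=(S-zI)^{-1},\qquad A=\Sigma_p^{\top/2}R\Sigma_p^{1/2},\qquad b=\Sigma_p^{\top/2}RP,\qquad G=I_k-P^\top RP .
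\]
Let $R_j,P_j,A_j,b_j,G_j$ be the same matrices with $y_j$ replaced by $0$, and let $\E_j$ denote integration over $Z_j$ alone. Put
\begin{gather*}
\theta=1+n^{-1}\E\tr A,\qquad\beta=1/\theta,\qquad
1/\beta_j=1+y_j^\top R_jy_j=1+n^{-1}Z_j^\top A_jZ_j,\\
h_j=n^{-1/2}A_jZ_j,\qquad\ell_j=P_j^\top R_jy_j=n^{-1/2}b_j^\top Z_j,\qquad r_j=u_j-\ell_j .
\end{gather*}
If $z$ were negative, $RP$ would be the coefficient matrix in the ridge regression of the $u_j$ on the $y_j$. Then $r_j$ would be the leave-one-out residual, and $\beta_jr_j$ the ordinary residual.

\begin{lemma}\label{lem:id}
The following identities hold:
\begin{gather}
A-A_j=-\beta_jh_jh_j^\top,\qquad b-b_j=\beta_jh_jr_j^\top,\qquad G-G_j=\beta_jr_jr_j^\top-u_ju_j^\top,\label{eq:diff}\\
b=\sum\nolimits_j\beta_jh_ju_j^\top,\qquad G=\sum\nolimits_j\beta_jr_ju_j^\top,\label{eq:sum}\\
(z-\tilde z)\sum\nolimits_j\beta_j\tilde\beta_j\,r_j\tilde r_j^\top=z\tilde G-\tilde zG.\label{eq:two}
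\end{gather}
\end{lemma}

\begin{proof}
The Sherman--Morrison formula gives $R=R_j-\beta_jR_jy_jy_j^\top R_j$ and $Ry_j=\beta_jR_jy_j$. Since $P=P_j+y_ju_j^\top$, it follows that
\[
RP-R_jP_j=\beta_jR_jy_jr_j^\top,\qquad u_j-P^\top Ry_j=\beta_jr_j .
\]
Together with $G_j-G=P_j^\top(RP-R_jP_j)+u_jy_j^\top RP$, these relations give \eqref{eq:diff}. Substituting $RP=\sum_jRy_ju_j^\top$ in $b$ and $G$ gives \eqref{eq:sum}. Finally, the sum in \eqref{eq:two} equals
\[
\sum\nolimits_j(u_j-P^\top Ry_j)(u_j-P^\top\tilde Ry_j)^\top=I_k-P^\top(R+\tilde R-RS\tilde R)P,
\]
and $(z-\tilde z)RS\tilde R=zR-\tilde z\tilde R$.
\end{proof}

\emph{Deterministic bounds.} Let $\theta_j=1+n^{-1}\tr A_j$. For every realization of $\bZ$,
\begin{equation}\label{eq:det}
\|R\|,\ \|A\|,\ |b|,\ |G|,\ |\theta|,\ |\beta|,\ |\beta_j|,\ |1/\theta_j|\ \lesssim\ 1,
\end{equation}
and the same holds for $R_j,A_j,b_j,G_j$. Indeed, by the singular value decomposition, $\|R\|$, $\|R\cY\|$ and $\|\cY^\top R\cY\|$ are at most $\sup_{x\ge0}(1+x)/|x-z|\lesssim1$. This gives the first five bounds. Each $s\in\{\theta,1/\beta_j,\theta_j\}$ has the form $1+\int(x-z)^{-1}d\nu(x)$ with a finite positive measure $\nu$ on $[0,\infty)$. Hence
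\begin{equation}\label{eq:pos}
\frac{\im(zs)}{\im z}=1+\int\frac{x\,d\nu(x)}{|x-z|^2}\ge1,
\end{equation}
which gives the last three. Since $|\beta_j||h_j|^2=\|A-A_j\|\lesssim1$, \eqref{eq:diff} also shows that
\begin{equation}\label{eq:bdiff}
|\tr A-\tr A_j|\lesssim1,\qquad|b-b_j|\lesssim|r_j| .
\end{equation}

\emph{Moment bounds.} Let $\alpha_3=\E Z_{11}^3$. For a nonrandom complex vector $v$ and matrix $D$, expanding the products and using \textbf{C1} gives
\begin{equation}\label{eq:mom}
\|v^\top Z_j\|_4\le K|v|,\qquad\|Z_j^\top DZ_j-\tr D\|_2\le K|D|,\qquad
\E[(Z_j^\top DZ_j)Z_j]=\alpha_3\diag(D).
\end{equation}
These facts will be applied conditionally on the other columns. The first one yields
\begin{equation}\label{eq:four}
\|\ell_j\|_4+\|r_j\|_4\lesssim n^{-1/2},\qquad\|v^\top h_j\|_4\lesssim n^{-1/2}|v|,\qquad
\E\sum\nolimits_{a=1}^p|h_{ja}|^4\lesssim n^{-1},
\end{equation}
where $h_{ja}$ are the coordinates of $h_j$.

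\subsection{The centering}

Let $e_j=1/\beta_j-\theta$, so that
\begin{equation}\label{eq:exp}
\beta_j-\beta=-\beta\beta_je_j=-\beta^2e_j+\beta^2\beta_je_j^2 .
\end{equation}
Let $\varepsilon_n=n^{-1}+|\gamma_n-\gamma|+\mathcal D_W(F^{\Sigma_p},L^\Sigma)$. By \textbf{C2} and \textbf{C4}, $\sqrt n\,\varepsilon_n\to0$.

\begin{lemma}\label{lem:theta}
\textup{(a)} $\|e_j\|_2\lesssim n^{-1/2}$ and $\|\E_je_j\|_2\lesssim n^{-1}$. Consequently,
\begin{equation}\label{eq:beta}
\|\beta_j-\beta\|_2\lesssim n^{-1/2},\qquad\|\beta_j-\beta\|_4\lesssim n^{-1/4},\qquad\|\E_j\beta_j-\beta\|_1\lesssim n^{-1}.
\end{equation}
\textup{(b)} $|\theta-\Theta|\lesssim\varepsilon_n$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:det} and \eqref{eq:mom}, each of $1/\beta_j-\theta_j$, $\beta_j-1/\theta_j$ and $h_j^\top h_j-n^{-1}\tr A_j^2$ has $L^2$ norm $O(n^{-1/2})$. Thus $\tr A=\tr A_j-\beta_jh_j^\top h_j$ is within $O(n^{-1/2})$ in $L^2$ of $\tr A_j-(n\theta_j)^{-1}\tr A_j^2$, which does not involve $Z_j$. By \eqref{eq:ES}, $\|\tr A-\E\tr A\|_2\lesssim1$. Now $\E_je_j=n^{-1}(\tr A_j-\E\tr A)$ and $e_j-\E_je_j=1/\beta_j-\theta_j$, so the first two claims follow with the help of \eqref{eq:bdiff}. They imply \eqref{eq:beta} by \eqref{eq:exp} and $|\beta_j-\beta|\lesssim1$.

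(b) By conjugation we may assume $\im z>0$. Put $w=z\theta$, so that $\im w\ge\im z$ by \eqref{eq:pos}. The nonrandom matrix $D=\theta(\Sigma_p-wI)^{-1}\Sigma_p$ satisfies $\|D\|\lesssim1$ and $(\beta\Sigma_p-zI)D=\Sigma_p$. From $I+zR=RS=\sum_j\beta_jR_jy_jy_j^\top$ we obtain
\begin{equation}\label{eq:trD}
\tr D+z\tr(DR)=\sum\nolimits_j\beta_js_j,\qquad s_j=y_j^\top DR_jy_j .
\end{equation}
Here $\|s_j-\E_js_j\|_2\lesssim n^{-1/2}$ by \eqref{eq:mom}. Also $\E_js_j=n^{-1}\tr(\Sigma_pDR)+O(n^{-1})$, because $R-R_j$ has rank at most one. By \eqref{eq:beta},
\[
\E[(\beta_j-\beta)s_j]=\E[(\beta_j-\beta)(s_j-\E_js_j)]+\E[(\E_j\beta_j-\beta)\E_js_j]=O(n^{-1}).
\]
Taking expectations in \eqref{eq:trD} and using $N/n=1+O(n^{-1})$ therefore gives
\[
n^{-1}\tr D=n^{-1}\E\tr\{(\beta\Sigma_p-zI)DR\}+O(n^{-1})=\theta-1+O(n^{-1}).
\]
After multiplication by $z$, this reads
\[
w+\gamma_n\int\frac{\tau w}{w-\tau}\,dF^{\Sigma_p}(\tau)=z+O(n^{-1}).
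\]
The integrand equals $w^2/(w-\tau)-w$, so its supremum and its Lipschitz constant on $\mathbb R$ are $O(1)$. Hence $|\psi(w)-z|\lesssim\varepsilon_n$.

It remains to show that $|w-w_0|\lesssim|\psi(w)-z|$; this proves (b) because $|z|$ is bounded away from zero. If $|\psi(w)-z|>\im z$, the bound is trivial, since $|w|+|w_0|\lesssim1$ by \eqref{eq:det} and \eqref{eq:w0}. Otherwise $\im\psi(w)\ge0$. Using \eqref{eq:psi} and $\tau w/(w-\tau)=\tau+\tau^2/(w-\tau)$, we find for $w\ne w_0$
\begin{align*}
\Big|\frac{\psi(w)-z}{w-w_0}\Big|
&=\Big|1-\gamma\int\frac{\tau^2\,dL^\Sigma(\tau)}{(w-\tau)(w_0-\tau)}\Big|
\ge1-\frac\gamma2\int\Big(\frac{\tau^2}{|w-\tau|^2}+\frac{\tau^2}{|w_0-\tau|^2}\Big)dL^\Sigma(\tau)\\
&=\frac{\im\psi(w)}{2\im w}+\frac{\im z}{2\im w_0}\ge\frac{\im z}{2|w_0|}.\qedhere
\end{align*}
\end{proof}

\subsection{Concentration estimates}

The first bound below will linearize the statistic. The other two will show that the skewness $\alpha_3$ has no effect on the limit.

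\begin{lemma}\label{lem:conc}
\textup{(a)} $\|G-\beta I_k\|_2\lesssim n^{-1/2}$;\quad
\textup{(b)} $\|b_j^\top\diag(A_j)\|_2\lesssim1$;\quad
\textup{(c)} $\|\diag(b_jHb_j^\top)\|_2\lesssim n^{-1/4}$.
\end{lemma}

\begin{proof}
Let $v\in\mathbb C^p$ be nonrandom. We apply \eqref{eq:ES} to four functions $F$, with $F_j$ obtained by setting $y_j=0$. Their increments are given by \eqref{eq:diff}, and are bounded by \eqref{eq:four} and the Cauchy--Schwarz inequality:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
F&F-F_j&\|F-F_j\|_2\\\hline
G&\beta_jr_jr_j^\top-u_ju_j^\top&O(n^{-1})\\
b^\top v&\beta_j(h_j^\top v)r_j&O(n^{-1}|v|)\\
\diag(A)&-\beta_j\diag(h_jh_j^\top)&O(n^{-1/2})\\
\diag(bHb^\top)&\beta_j\diag\{h_jr_j^\top H(b+b_j)^\top\}&O(n^{-3/4})
\end{array}
\]
In the last row we used $|F-F_j|\lesssim|r_j|\max_a|h_{ja}|$ and $\|\max_a|h_{ja}|\|_4\lesssim n^{-1/4}$.

As $\ell_j$ and $h_j$ have mean zero, \eqref{eq:sum}, \eqref{eq:four} and \eqref{eq:beta} give
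\begin{align*}
\E G-\beta I_k&=\sum\nolimits_j\E[(\beta_j-\beta)r_j]u_j^\top=O(n^{-1/2}),\\
\E b^\top v&=\sum\nolimits_j\E[(\beta_j-\beta)h_j^\top v]u_j=O(n^{-1/2}|v|).
\end{align*}
The first row of the table now proves (a), and the second gives
\begin{equation}\label{eq:iso}
\|b^\top v\|_2+\|b_j^\top v\|_2\lesssim n^{-1/2}|v| .
\end{equation}
For (b), take $v=\E\diag(A)$, so that $|v|\lesssim n^{1/2}$. The third row gives $\|\diag(A_j)-v\|_2\lesssim1$, and (b) follows from \eqref{eq:iso} and $|b_j|\lesssim1$. For (c), apply \eqref{eq:iso} to the coordinate vectors. Every diagonal entry of $\E[bHb^\top]$ is then $O(n^{-1})$, so $|\E\diag(bHb^\top)|\lesssim n^{-1/2}$. The fourth row completes the proof.
\end{proof}

\subsection{The characteristic function}

The linear part of the statistic in \eqref{eq:goal} will turn out to be
\[
T=-\sqrt n\int\theta^2\tr\{H(G-\beta I_k)\}\,d\mu(z).
\]
By Lemma~\ref{lem:mu} and \eqref{eq:det}, $T$ is real, and it is bounded for each $n$.

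\begin{theorem}\label{thm:T}
$\sigma^2\ge0$ and $T\Longrightarrow\mathcal N(0,\sigma^2)$.
\end{theorem}

\begin{proof}
Let $\varphi(t)=\E e^{itT}$. Restrict $t$ to a bounded interval, on which the constants $K$ may depend. Put
\[
\xi_j=\beta_jr_j-\beta u_j=(\beta_j-\beta)r_j-\beta\ell_j .
\]
Then $\|\xi_j\|_4\lesssim n^{-1/2}$, and $G-\beta I_k=\sum_j\xi_ju_j^\top$ by \eqref{eq:sum}. Thus
\begin{equation}\label{eq:phi1}
\varphi'(t)=-i\sqrt n\sum\nolimits_j\int\theta^2u_j^\top H\,\E[\xi_je^{itT}]\,d\mu(z).
\end{equation}
Define $T_j$ like $T$, with $G_j$ in place of $G$. It is real and does not involve $Z_j$. By \eqref{eq:diff} and \eqref{eq:four},
\begin{equation}\label{eq:d}
d_j:=T-T_j=-\sqrt n\int\tilde\theta^2\big(\tilde\beta_j\tilde r_j^\top H\tilde r_j-u_j^\top Hu_j\big)\,d\mu(\tilde z),
\qquad\|d_j\|_2\lesssim n^{-1/2}.
\end{equation}
Put $\Gamma=\E[e^{itT}b^\top\tilde b]$. By \eqref{eq:bdiff} and \eqref{eq:d},
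\begin{equation}\label{eq:Gam}
\E e^{itT_j}=\varphi(t)+O(n^{-1/2}),\qquad\E[e^{itT_j}b_j^\top\tilde b_j]=\Gamma+O(n^{-1/2}).
\end{equation}
For real $x$ we have $|e^{ix}-1-ix|\le\min(2|x|,x^2/2)\le|x|^{3/2}$. H\"older's inequality gives $\E[|\xi_j||d_j|^{3/2}]\le\|\xi_j\|_4\|d_j\|_2^{3/2}\lesssim n^{-5/4}$. Therefore
\begin{equation}\label{eq:taylor}
\E[\xi_je^{itT}]=\E[e^{itT_j}\E_j\xi_j]+it\,\E[e^{itT_j}\E_j(\xi_jd_j)]+O(n^{-5/4}).
\end{equation}

\emph{The first term.} Since $\E_j\ell_j=0$, \eqref{eq:exp} and the last identity in \eqref{eq:mom} give
\[
\E_j\xi_j=\beta^2\big\{-u_j\E_je_j+\alpha_3n^{-3/2}b_j^\top\diag(A_j)+\E_j[\beta_je_j^2r_j]\big\}.
\]
The first two summands have $L^1$ norm $O(n^{-3/2})$, by Lemmas~\ref{lem:theta}(a) and~\ref{lem:conc}(b). Both $\beta_j$ and $\beta_je_j=1-\theta\beta_j$ are $O(1)$, so $|\beta_je_j^2|\lesssim|e_j|^{3/2}$. The third summand thus has $L^1$ norm $O(\|e_j\|_2^{3/2}\|r_j\|_4)=O(n^{-5/4})$. Hence the first term in \eqref{eq:taylor} is $O(n^{-5/4})$.

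\emph{The second term.} In view of \eqref{eq:d}, we must evaluate $\E_j[\xi_j(\tilde\beta_j\tilde r_j^\top H\tilde r_j-u_j^\top Hu_j)]$. Replace $\xi_j$ by $-\beta\ell_j$ and $\tilde\beta_j$ by $\tilde\beta$. Each error term contains one factor $\beta_j-\beta$ or $\tilde\beta_j-\tilde\beta$, and three factors among $u_j,\ell_j,r_j,\tilde r_j$. By \eqref{eq:four}, \eqref{eq:beta} and H\"older's inequality with four $L^4$ norms, the error is $O(n^{-7/4})$ in $L^1$. What remains is, by $\E_j\ell_j=0$ and \eqref{eq:mom},
\[
-\beta\tilde\beta\,\E_j\big[\ell_j\,(u_j-\tilde\ell_j)^\top H(u_j-\tilde\ell_j)\big]
=\beta\tilde\beta\big\{2n^{-1}b_j^\top\tilde b_jHu_j-\alpha_3n^{-3/2}b_j^\top\diag(\tilde b_jH\tilde b_j^\top)\big\}.
\]
The term with $\alpha_3$ is also $O(n^{-7/4})$ in $L^1$, by Lemma~\ref{lem:conc}(c). With \eqref{eq:Gam}, formula \eqref{eq:taylor} becomes
\[
\E[\xi_je^{itT}]=-2it\,n^{-1/2}\int\beta\tilde\theta\,\Gamma Hu_j\,d\mu(\tilde z)+O(n^{-5/4}).
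\]
Inserting this in \eqref{eq:phi1} and using $\sum_ju_ju_j^\top=I_k$ yields
\begin{equation}\label{eq:phi2}
\varphi'(t)=-2t\iint\theta\tilde\theta\,\tr(H\Gamma H)\,d\mu(z)\,d\mu(\tilde z)+O(n^{-1/4}).
\end{equation}

\emph{The variance.} Multiply \eqref{eq:two} by $e^{itT}$ and take expectations. In the $j$th summand, replace $e^{itT}\beta_j\tilde\beta_j$ by $e^{itT_j}\beta\tilde\beta$. The two differ by $O(n^{-1/2})$ in $L^2$, and $\|r_j\tilde r_j^\top\|_2\lesssim n^{-1}$, so the total error is $O(n^{-1/2})$. On the left, now use $\E_j[r_j\tilde r_j^\top]=u_ju_j^\top+n^{-1}b_j^\top\tilde b_j$ and \eqref{eq:Gam}. On the right, use Lemma~\ref{lem:conc}(a). After multiplication by $\theta\tilde\theta$, the result is
\[
(z-\tilde z)\{\varphi(t)I_k+\Gamma\}=(z\theta-\tilde z\tilde\theta)\varphi(t)I_k+O(n^{-1/2}).
\]
Since $\theta\to\Theta$ by Lemma~\ref{lem:theta}(b), it follows that
\[
\theta\tilde\theta\,\Gamma-\delta(z,\tilde z)\varphi(t)I_k\to0\qquad\text{for all non-real }z\ne\tilde z .
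\]
The excluded pairs form a null set for $|\mu|\otimes|\mu|$. The left-hand side is $O(1)$, by \eqref{eq:det} and the boundedness of $\delta$ on $(\cC_1\cup\cC_2)^2$, so dominated convergence applies in \eqref{eq:phi2}. By \eqref{eq:mu}, $2\iint\delta\,d\mu\,d\mu=\Delta(f,\gamma)$. Thus
\[
\varphi'(t)+\sigma^2t\varphi(t)\to0,
\]
pointwise and boundedly on bounded intervals. Multiplying by $e^{\sigma^2t^2/2}$ and integrating from $0$ gives $\varphi(t)\to e^{-\sigma^2t^2/2}$ for every $t$. Because $\varphi(-t)=\overline{\varphi(t)}$ and $|\varphi|\le1$, the constant $\sigma^2$ is real and nonnegative. L\'evy's continuity theorem finishes the proof.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:rep}, $(\hS-zI)^{-1}-R=(\hS-zI)^{-1}PP^\top R$. Multiplying by $P^\top$ on the left and by $P$ on the right shows that $G$ is invertible, with
\[
G^{-1}=I_k+P^\top(\hS-zI)^{-1}P .
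\]
Let $\mathcal E$ be the event that $[0,\|S\|]$ lies in the interior of $\cC_1$. By \eqref{eq:YBK}, $\mathbb P(\mathcal E)\to1$. Both $\|\hS\|$ and $\|P\|^2$ are at most $\|S\|$. On $\mathcal E$ we therefore have $|G^{-1}|\lesssim1$, and \eqref{eq:mu} and Cauchy's formula give
\[
P^\top f(\hS)P-\Omega(f,\gamma)I_k=\int(G^{-1}-\Theta I_k)\,d\mu .
\]
Since $\beta=1/\theta$, the integrand decomposes exactly as
\[
G^{-1}-\Theta I_k=-\theta^2(G-\beta I_k)+\theta^2G^{-1}(G-\beta I_k)^2+(\theta-\Theta)I_k .
\]
The first summand contributes $T$ to the left-hand side of \eqref{eq:goal}. By Lemmas~\ref{lem:conc}(a) and~\ref{lem:theta}(b), the contribution of the other two, multiplied by the indicator of $\mathcal E$, has $L^1$ norm at most $K\sqrt n\,(n^{-1}+\varepsilon_n)\to0$. The left-hand side of \eqref{eq:goal} is therefore $T+o_P(1)$. Theorem~\ref{thm:T} now gives \eqref{eq:goal}, and Theorem~\ref{thm:main} is proved.\qed

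\end{document}
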